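# A Short Proof of the Rate of Nonadaptive Optimization on the Wiener Space

Claude

*Autonomous unpublished manuscript*

Ritter (1990) proved that, for every $1\le p<\infty$, the best nonadaptive methods for maximizing a Brownian path from $n$ function values have $p$-average error of order $n^{-1/2}$, and that the uniform grid attains this order. We derive both the lower and the upper bound from one inequality, which follows from optional stopping once the Wiener measure is weighted by $\max f\cdot(\max f-f(1))$. We also shorten the proof of Ritter's theorem on $L_\infty$-approximation.

## 1. Introduction

Let $w$ be the Wiener measure on the continuous functions $f:[0,1]\to\mathbb R$ with $f(0)=0$, and let $E$ denote integration with respect to $w$. A *nonadaptive information operator* of cardinality $n\ge1$ is a mapping

$$N(f)=(f(x_1),\dots,f(x_n)),\qquad 0=x_0<x_1<\dots<x_n\le1,$$

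with fixed nodes. These operators form the class $\mathcal N_n^{\rm non}$, and $N_n^*$ denotes the one with $x_k=k/n$.

In global optimization, an algorithm is a measurable mapping $\phi:\mathbb R^n\to[0,1]$. It should return a point at which $f$ is close to

$$Z=\max_{0\le t\le1}f(t).$$

For $1\le p<\infty$, the least error attainable from $N$ is the *$p$-average radius*

$$r_p(N,{\rm Opt})=\inf_\phi\Big(E\big(Z-f(\phi(N(f)))\big)^p\Big)^{1/p}.$$

In uniform approximation, $\phi$ takes its values in $L_\infty([0,1])$, and

$$r_p(N,L_\infty)=\inf_\phi\big(E\|f-\phi(N(f))\|_\infty^p\big)^{1/p}.$$

Ritter (1990) determined the order of the smallest radius for both problems. His results on approximation continue earlier work, notably that of Speckman (1979). His Theorem 4, on optimization, began the complexity analysis of that problem. We regard it as the main theorem of his paper, and it is our main subject.

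The only proof of the full statement that we know is the original one, to which Franke et al. (2021, Theorem 7) also refer. For the uniform grid, Asmussen et al. (1995) found the limit law of the error by decomposing the path at its extremum. Such decompositions also give moment bounds on that grid; see Bisewski and Ivanovs (2020) for Lévy processes. Calvin (2004) gave a mean square lower bound for estimating the value $Z$. Adaptive methods converge faster than any given power of $1/n$ (Calvin et al. (2017)). In analyzing another adaptive method, Grill et al. (2018) used Brownian meanders to count the nearly optimal points of a dyadic grid. Our lower bound rests on a weighted count of the same kind, for arbitrary nodes.

## 2. Statement of the Results

The main result is Ritter's Theorem 4, with explicit constants.

*Let $1\le p<\infty$. There is a constant $c_p<\infty$ such that, for all $n\ge1$,*

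$$\tfrac1{64}\,n^{-1/2}\le\inf_{N\in\mathcal N_n^{\rm non}}r_p(N,{\rm Opt})\le r_p(N_n^*,{\rm Opt})\le c_p\,n^{-1/2}.$$

The proof consists of the reduction (1) below and Section 4. From Ritter we keep this reduction and the splitting of the path into independent pieces before, on, and after a subinterval. For the upper bound we also follow him in summing over the subintervals that may contain the maximum.

Ritter proceeds from the joint density of the maximum and the endpoint. For the lower bound he estimates a fourfold integral, using the asymptotics of the normal tail. For the upper bound he treats interior and boundary subintervals separately and then estimates a sum of arcsine weights. He also uses the uniqueness of the maximizer and a formula of Kac.

None of these steps occurs here. After weighting, each of the two outer pieces contributes the mean of a stopped martingale, which does not depend on the length of the piece. All locations in $[0,1]$ therefore obey the same estimate, Lemma 1. Applied to single nodes it gives the lower bound, and applied to subintervals it gives the upper bound.

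Section 5 is independent of this argument and proves Ritter's Theorem 2. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

*Let $1\le p<\infty$. An operator minimizing $r_p(\cdot,L_\infty)$ in $\mathcal N_n^{\rm non}$ has equidistant nodes $x_k=kx_n/n$, and*

$$\inf_{N\in\mathcal N_n^{\rm non}}r_p(N,L_\infty)\sim r_p(N_n^*,L_\infty)\sim\big(\ln n/(2n)\big)^{1/2}.$$

There we follow Ritter's plan and shorten its steps. His other results concern $L_q$-approximation for $q<\infty$, the exact optimality of the best node for $p>1$, and the benefit of adaption. They are neither used nor reproved.

## 3. Conditioning on the Information

Fix $N\in\mathcal N_n^{\rm non}$. Let $m$ be the piecewise linear interpolant of $f$ at $x_0,\dots,x_n$, continued as a constant on $[x_n,1]$, and put $g=f-m$. The following fact is classical.

**Proposition 1.** *The process $g$ is centered Gaussian and independent of $N(f)$. It consists of Brownian bridges on the intervals $[x_{k-1},x_k]$ and a Brownian motion on $[x_n,1]$, all independent.*

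Indeed, each piece of $g$ depends only on the increments of $f$ in its own interval, and every $g(t)$ is uncorrelated with every $f(x_k)-f(x_{k-1})$.

The error of returning the best node is

$$D=Z-\max_{0\le k\le n}f(x_k).$$

For any optimization algorithm $\phi$, the conditional mean of $f(\phi(N(f)))$ given $N(f)$ is a value of $m$, and so it is at most $\max_k f(x_k)$. Hence the mean error of $\phi$ is at least $ED$, and

$$ED\le r_p(N,{\rm Opt})\le(ED^p)^{1/p}.\tag{1}$$

## 4. Global Optimization

We use the weight

$$\rho=(Z-f(0))\,(Z-f(1)).$$

By the reflection principle and time reversal, each factor is distributed like $|f(1)|$, whose density is less than $1$. The Cauchy–Schwarz inequality gives $E\rho^{-1/4}\le E|f(1)|^{-1/2}\le\int_0^1x^{-1/2}dx=2$. Hölder's inequality, applied to $X=(\rho X^5)^{1/5}\rho^{-1/5}$, now shows that

$$(EX)^5\le16\,E(\rho X^5)\qquad\text{for every random variable }X\ge0.\tag{2}$$

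**Lemma 1.** *Let $0\le a\le b\le1$, $\varepsilon\ge0$, and $H=\varepsilon+\max_{[a,b]}f$. Let $\mathcal G$ be the $\sigma$-algebra generated by the increments of $f$ in $[a,b]$. Then*

$$E\big(\rho\,1_{\{Z\le H\}}\mid\mathcal G\big)\le(H-f(a))\,(H-f(b)).$$

*Proof.* For a Brownian motion $W$ on $[0,T]$ and $u\ge0$,

$$E\big((u-W(T))\,1_{\{\max W\le u\}}\big)=u,\tag{3}$$

because the integrand is the martingale $u-W$ stopped at $\min(T,\inf\{t: W(t)>u\})$.

The processes $W_1(t)=f(a-t)-f(a)$ on $[0,a]$ and $W_2(t)=f(b+t)-f(b)$ on $[0,1-b]$ are Brownian motions, independent of each other and of $\mathcal G$. The levels $u_1=H-f(a)$ and $u_2=H-f(b)$ are nonnegative and $\mathcal G$-measurable. On $\{Z\le H\}$ we have $\rho\le(H-f(0))(H-f(1))$, that is,

$$\rho\,1_{\{Z\le H\}}\le(u_1-W_1(a))\,1_{\{\max W_1\le u_1\}}\cdot(u_2-W_2(1-b))\,1_{\{\max W_2\le u_2\}}.$$

By (3), the right side has conditional mean $u_1u_2$. ∎

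Let $\omega=\max f-\min f$. This is a sum of two variables distributed like $|f(1)|$, so all its moments are finite.

**Theorem 1.** *Let $1\le p<\infty$ and $c_p=(16\,E\omega^{5p+2})^{1/(5p)}$. For all $n\ge1$ and $N\in\mathcal N_n^{\rm non}$,*

$$r_p(N,{\rm Opt})\ge\tfrac1{64}\,n^{-1/2}\qquad\text{and}\qquad r_p(N_n^*,{\rm Opt})\le c_p\,n^{-1/2}.$$

*Proof.* If $D\le\varepsilon$, then $Z\le\varepsilon+f(x_k)$ for some $k$. By (2) and Lemma 1 with $a=b=x_k$,

$$w\{D\le\varepsilon\}^5\le16\sum_{k=0}^nE\big(\rho\,1_{\{Z\le\varepsilon+f(x_k)\}}\big)\le16(n+1)\,\varepsilon^2\le32\,n\,\varepsilon^2.$$

For $\varepsilon=n^{-1/2}/32$ this gives $w\{D\le\varepsilon\}\le1/2$. Thus $ED\ge\varepsilon/2$, and (1) yields the lower bound.

Now take $x_k=k/n$. Let $H_k$ be the maximum and $\omega_k$ the oscillation (maximum minus minimum) of $f$ on $[x_{k-1},x_k]$. For some $k$ we have $Z=H_k$, and then $D\le\omega_k$. Since $\omega_k$ depends only on the increments in $[x_{k-1},x_k]$, (2) and Lemma 1 with $\varepsilon=0$ give

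$$(ED^p)^5\le16\sum_{k=1}^nE\big(\rho\,1_{\{Z\le H_k\}}\,\omega_k^{5p}\big)\le16\sum_{k=1}^nE\omega_k^{5p+2}=16\,E\omega^{5p+2}\cdot n^{-5p/2}.$$

The last step holds because $\omega_k$ is distributed like $n^{-1/2}\omega$. The upper bound follows from (1). ∎

The weight has a classical background, which the proof does not use. Identity (3) underlies Doob's transform of killed Brownian motion into the three-dimensional Bessel process. By Denisov (1984), the path splits at its maximizer $\tau$ into two independent Brownian meanders, and $\rho$ is $(\tau(1-\tau))^{1/2}$ times the product of their endpoints. The first factor cancels the arcsine density of $\tau$. By Imhof (1984), the other two turn the meanders into Bessel processes. This explains why the position of $[a,b]$ plays no role in Lemma 1.

## 5. $L_\infty$-Approximation

Let $G(h)$ be the probability that a Brownian bridge of length $h>0$ stays in $[-1,1]$. With $q=e^{-2/h}$,

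$$G(h)=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}=\prod_{j\ge1}\frac{1-q^j}{1+q^j}.\tag{4}$$

The first equality is Kolmogorov's formula (Billingsley (1968, p. 85)). The second is an identity of Gauss (Andrews (1976, Corollary 2.10)). The series and the product give, respectively, the two bounds

$$1-2q\le G(h)\le1-q.\tag{5}$$

**Lemma 2.** *The function $\ln G$ is strictly concave on $(0,\infty)$.*

*Proof.* Insert $\ln\frac{1-z}{1+z}=-2\sum_{l\ \rm odd}z^l/l$, with $l\ge1$, into (4) and sum the geometric series in $j$. This gives

$$-\ln G(h)=\sum_{l\ \rm odd}\frac{2}{l\,(e^{2l/h}-1)}.$$

The term with index $l$ has derivative $(h\sinh(l/h))^{-2}$. The power series of $\sinh$ shows that this derivative increases strictly with $h$. So every term is strictly convex. ∎

**Theorem 2.** *Let $1\le p<\infty$. Every minimizer of $r_p(\cdot,L_\infty)$ in $\mathcal N_n^{\rm non}$ satisfies $x_k=kx_n/n$ for all $k$. As $n\to\infty$,*

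$$\inf_{N\in\mathcal N_n^{\rm non}}r_p(N,L_\infty)\sim r_p(N_n^*,L_\infty)\sim\big(\ln n/(2n)\big)^{1/2}.$$

*Proof.* The error function of any algorithm has the form $g+v$, where $v$ depends only on $N(f)$. By Proposition 1, $\|g+v\|_\infty$ and $\|g-v\|_\infty$ have the same law. By convexity the choice $v=0$ is optimal, so $r_p(N,L_\infty)^p=E\|g\|_\infty^p$. Moreover, for $u>0$,

$$w\{\|g\|_\infty\le u\}=w\Big\{\max_{[0,1-x_n]}|f|\le u\Big\}\cdot\prod_{k=1}^nG\big((x_k-x_{k-1})/u^2\big),$$

and all factors are positive. If the nodes are not equidistant, Lemma 2 shows that replacing $x_k$ by $kx_n/n$ strictly increases this probability for every $u>0$. The radius then strictly decreases, which proves the first claim.

Adding the node $1$, if it is absent, does not increase the radius. Making the nodes equidistant afterwards, we obtain

$$r_p(N,L_\infty)\ge\min\big(r_p(N_n^*,L_\infty),\,r_p(N_{n+1}^*,L_\infty)\big)$$

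for all $N\in\mathcal N_n^{\rm non}$. So it remains to treat $N_n^*$.

For this operator put $Y_n=2n\|g\|_\infty^2$. Then $w\{Y_n\le s\}=G(2/s)^n$ for $s>0$, and (5) gives

$$w\{Y_n>s\}\le2ne^{-s},\qquad w\{Y_n\le s\}\le\exp(-ne^{-s}).$$

Hence $w\{|Y_n-\ln n|>t\}\le3e^{-t}$ for all $t>0$, and so $Y_n/\ln n\to1$ in $L_p(w)$. Since $|y^{1/2}-1|\le|y-1|$ for $y\ge0$, also $(2n/\ln n)^{1/2}\|g\|_\infty\to1$ in $L_p(w)$. ∎
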